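# The Optimal Convergence Exponent of Fixed-Coefficient Momentum Adaptive Filtering Algorithms with Mixing Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how much momentum can speed up LMS when the input is dependent. The algorithms are linear recursions with fixed scalar coefficients and any number of momentum terms. The inputs are stationary, of fixed dimension $d\ge6$, with covariance eigenvalues in $[1/\kappa,1]$, sub-Gaussian tails after whitening, and strong mixing coefficients at most $Kn^{-q}$. As $\kappa\to\infty$, the best worst-case almost sure rate of forgetting the initial error is $\kappa^{-(q+1)/(2q+1)}$, up to powers of $\log\kappa$. The corresponding rate of LMS is $O(1/\kappa)$. The optimal exponent is attained with $O(\log\kappa)$ momentum terms, and with a misadjustment that tends to zero in probability under independent white measurement noise. Any algorithm of this kind with a better exponent on independent inputs diverges on some input of the class.**

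## I. Introduction

The time constant of the least mean squares (LMS) algorithm grows in proportion to the eigenvalue spread $\kappa$ of the input covariance. Momentum is among the oldest attempts to shorten it [1], [2]. Given an input $X_k\in\mathbb R^d$ and a desired response $D_k$, a *momentum algorithm* is a recursion

$$W_{k+1}=W_k-\sum_{j=0}^{k}h_jX_{k-j}e_{k-j},\qquad e_k=X_k^TW_k-D_k, \tag{1}$$

where $h=(h_j)$ is a bounded real sequence. LMS has $h=(\mu,0,0,\dots)$. The momentum LMS (MLMS) algorithm has $h_j=\mu\alpha^j$.

Sharma, Sethares, and Bucklew [3] studied the almost sure behavior of MLMS for stationary ergodic inputs, without assuming that $W_k$ and $X_k$ are independent. They found that, as $\mu\to0$, MLMS and LMS converge equally fast at equal misadjustment. Related equivalences appear in [4] and [5], and stability for nonstationary inputs is treated in [6]. These results leave open whether some other choice of $h$ gives a real gain on dependent data, and how large that gain can be.

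For independent data, one momentum term need not help [7], but the recursion of Jain *et al.* [8] attains a rate of order $\kappa^{-1/2}$ under a moment condition on the whitened input. Lower bounds for regression with Markov data are given in [9]. Beznosikov *et al.* [10] obtain acceleration with mini-batches for uniformly geometrically ergodic chains. Their bound involves a relative gradient noise constant, whose square can be of order $\kappa$ for the inputs considered here. None of these works determines the optimal power of $\kappa$ under polynomial mixing.

This correspondence determines that power for the algorithms (1). Under the hypotheses below, every polynomial mixing rate permits a polynomial gain over LMS, and none permits the exponent $1/2$ of independent data. The obstruction is error bursting. Acceleration forces an algorithm to amplify certain short input patterns, and the mixing rate decides how often those patterns may occur.

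Section II gives the algorithm and its rate. Section III gives the converse and the optimal exponent. Section IV treats a tapped delay line. The proofs are in the appendices.

## II. LMS with Multiple Momentum Factors

The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive absolute constants. We make the following assumptions.

**H1)** $\{X_k\}_{k\in\mathbb Z}$ is stationary with mean zero, and $R=E[X_0X_0^T]$ satisfies $\kappa^{-1}I\le R\le I$.

**H2)** The whitened input $\xi_k=R^{-1/2}X_k$ satisfies $E\exp(|\xi_0|^2/B)\le3$.

**H3)** The strong mixing coefficients

$$\operatorname{mix}(n)=\sup|P(A\cap A')-P(A)P(A')|,\quad A\in\sigma(X_k:k\le0),\ A'\in\sigma(X_k:k\ge n),$$

satisfy $\operatorname{mix}(n)\le\psi(n)$ for $n\ge1$. Here $\psi$ is nonincreasing, and $\psi(n)\le Kn^{-q}$ for some $K,q>0$.

Assumption H2 holds if $|\xi_0|^2\le B$. It holds with $B=3d$ for Gaussian inputs.

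Let $D_k=X_k^TW^*+U_k$. By linearity, $W_k-W^*$ is the sum of a response to the initial error and a response to the noise. To measure the first, set $U_k=0$. Define $\operatorname{rate}(h,X)$ as the supremum of the $r$ such that, for every $W_0$,

$$\limsup_{k\to\infty}k^{-1}\log|W_k-W^*|\le-r\quad\text{w.p. 1}.$$

The noise contributes $\sum_{t<k}J(k,t)U_t$ to $X_k^T(W_k-W^*)$, where $J(k,t)$ is a function of $X_t,\dots,X_k$. Define the *misadjustment*

$$\mathcal M_k=\sum_{t=-\infty}^{k-1}J(k,t)^2 .$$

This is a stationary sequence. If the noise is white, has variance $\sigma^2$, and is independent of the input, then $\sigma^2\mathcal M_k$ is the steady-state excess mean squared error conditional on the input.

The relevant time scale is

$$N=N(\kappa)=\min\{n\ge1:\psi(n)\le\sqrt{n/\kappa}\}. \tag{2}$$

Let $\bar q=\min(q,1)$. Let $L$ be an integer with $L\ge\max(L_0,B,K,\log\kappa)$, where $L_0$ is a sufficiently large absolute constant. Put

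$$n_0=\lceil L^{56/\bar q}\rceil,\quad n_1=2L^{52}n_0N,\quad \mu=\frac1{L^{10}n_0},\quad \omega=\frac1{n_1},\quad \eta=L^2\omega .$$

Let $a_j=2^{1-j}\omega$, and let $m$ be the first index with $a_m\le(\omega/L)\sqrt{\mu/(\kappa\eta)}$. Starting from $Y_0=V_0^j=0$ and $Z_0=W_0$, run

$$\begin{aligned}
Y_{k+1}&=(1-\eta)Y_k-\mu X_ke_k,\\
V^j_{k+1}&=(1-a_j)V^j_k+Y_k,\qquad 1\le j\le m,\\
Z_{k+1}&=Z_k+\frac{\omega^2}{m}\sum_{j=1}^mV^j_k,\qquad W_k=Y_k+Z_k .
\end{aligned} \tag{3}$$

The increment of $W_k$ is a stable linear filter of $X_ke_k$, so (3) has the form (1). It uses neither $R$ nor the law of the input.

**Theorem 1.** *Assume H1–H3 and $n_1\le\kappa$. Then $m=O(\log\kappa)$, and algorithm (3) satisfies*

$$\operatorname{rate}(h,X)\ge\frac{L^{-93/\bar q}}{\sqrt{\kappa N}},\qquad P(\mathcal M_0>1/L)\le\frac CL .$$

Since $N\le1+(K^2\kappa)^{1/(1+2q)}$, the condition $n_1\le\kappa$ holds once $\kappa$ exceeds a power of $L$ depending only on $q$. For fixed $B,K,q$, we may take $L=\lceil\log\kappa\rceil$ for all large $\kappa$. The powers of $L$ were chosen to simplify the proof, and the theorem is meant asymptotically.

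The first line of (3) is a leaky LMS filter, which no bounded input of moderate size can destabilize. The other lines accelerate only on time scales longer than $n_1$, where atypical input is rare.

The design combines known ideas. Accelerating an inner regularized method is the principle of Catalyst [11]. Banks of momentum factors appear in [12]. Their role here is to keep a positive phase margin over many octaves, as in Bode's constant-phase loop [13]. Related long-memory filters are used for independent data in [14].

*Remark 1.* Suppose that the uniform ($\phi$-) mixing coefficients are at most $Kn^{-q}$. Then Theorem 1 holds with $N=1$; see the proof of Lemma 3. Thus any polynomial rate of the type of mixing discussed in [3] gives the exponent $1/2$.

## III. Arbitrary Momentum Algorithms

The converse allows any step size, coefficients of either sign, and infinitely many momentum terms.

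**Theorem 2.** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, let $d\ge6$ and $1\le N\le\kappa$ be integers, and let $h$ be bounded. Then there is an input satisfying H1 and $|\xi_k|^2\le d+1$ for which one of the following holds.*

*(a) The input is i.i.d., and $\operatorname{rate}(h,X)\le C\log^2\kappa/\sqrt{\kappa N}$.*

*(b) The input has $\operatorname{mix}(n)\le\frac15\sqrt{N/\kappa}$ for $n<N$ and $\operatorname{mix}(n)=0$ for $n\ge N$. For some $W_0$, the noise-free error has a positive exponential growth rate with positive probability.*

The two theorems give the main result.

**Theorem 3.** *Fix $d\ge6$, $B\ge d+1$, and $\psi$ as in H3. Let*

$$r^*(\kappa)=\sup_h\ \inf_X\ \operatorname{rate}(h,X),$$

*where $h$ ranges over bounded sequences and $X$ over inputs satisfying H1–H3. For all sufficiently large $\kappa$,*

$$\frac{(\log\kappa)^{-C/\bar q}}{\sqrt{\kappa N(\kappa)}}\le r^*(\kappa)\le\frac{C\log^2\kappa}{\sqrt{\kappa N(\kappa)}} .$$

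*In particular, if $\psi(n)=Kn^{-q}$, then*

$$r^*(\kappa)=\kappa^{-\frac{q+1}{2q+1}+o(1)}. \tag{4}$$

*For LMS with any step size, the worst-case rate is at most $2/(\kappa-1)$.*

*Proof.* The left inequality is Theorem 1. For the right inequality, use Theorem 2 with $N=N(\kappa)$. If $1\le n<N$, then (2) gives

$$\psi(n)>\sqrt{(N-1)/\kappa}\ge\tfrac15\sqrt{N/\kappa},$$

so the input of Theorem 2 satisfies H3. For $\psi(n)=Kn^{-q}$, the number $N$ is of order $\kappa^{1/(2q+1)}$, which gives (4). The statement on LMS is proved after (16). ∎

*Example 1.* The profiles $\psi(n)=n^{-1/2}$, $n^{-1}$, and $n^{-2}$ give optimal time constants $\kappa^{3/4}$, $\kappa^{2/3}$, and $\kappa^{3/5}$. Exponential mixing gives $\kappa^{1/2}$. All of these hold up to logarithms. There is no conflict with [3], where $R$ and $\alpha$ stay fixed as $\mu\to0$.

Formula (2) can be read as a balance. A rate well above $1/\sqrt{\kappa N}$ forces bursts of length at most $N$. The input may spend a fraction $\psi(N)$ of its time in such bursts, at a cost of about $\psi(N)/N$ per step. This cost equals the rate when $\psi(N)=\sqrt{N/\kappa}$.

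The proof of Theorem 2 borrows two devices. One is subharmonicity, as in Herman's bounds on Lyapunov exponents [15] and in the theory of Hardy martingales [16]. The other is the conformal map of the gain margin problem [17], which was applied to deterministic optimization in [18].

## IV. Application to a Tapped Delay Line

Let $x_k$ be unit white Gaussian noise passed through the lowpass filter $((1+z^{-1})/2)^d$, and let $X_k=[x_k,\dots,x_{k-d+1}]^T$. Successive regressors overlap, and $W_k$ and $X_k$ are dependent.

The spectral density is $\cos^{2d}(\theta/2)$, so $R\le I$. Let $1/\kappa$ be the least eigenvalue of $R$. Testing $R$ on the coefficients of $(1-z^{-1})^{d-1}$ gives

$$\frac1\kappa\le\frac{\int\cos^{2d}(\theta/2)\sin^{2d-2}(\theta/2)\,d\theta}{\int\sin^{2d-2}(\theta/2)\,d\theta}\le2d\,4^{1-d}.$$

Hence $d=O(\log\kappa)$. Also, $\operatorname{mix}(n)=0$ for $n\ge2d$. We may therefore take $B=3d$, $K=2d$, $q=1$, $N\le2d$, and $L=O(\log\kappa)$.

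For large $d$, Theorem 1 gives a rate of at least $\kappa^{-1/2}(\log\kappa)^{-C}$, with misadjustment tending to zero in probability. By comparison, the slowest mode of the limiting differential equation in [3] decays at the rate $\mu/((1-\alpha)\kappa)$ per step.

## V. Conclusions

Under H1–H3, in dimension at least six, the best worst-case almost sure rate of a momentum algorithm is $1/\sqrt{\kappa N(\kappa)}$, up to logarithms. The dependence of the input therefore changes the exponent of $\kappa$.

The converse uses general vector inputs, and it is not claimed for tapped delay lines. It does not cover time-varying coefficients, matrix gains, or nonlinear updates. The exact logarithmic factors are not determined, and no mean square stability is asserted.

## Appendix A: Proof of Theorem 1

Take $W^*=0$ and write $\Delta x_k=x_{k+1}-x_k$. Put

$$b=\eta/\mu=\frac1{2L^{40}N},\qquad r=a_m/L^2,\qquad \rho=1-r,\qquad \delta=L^{-12}.$$

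Since $n_1\le\kappa$, we have $\kappa^{-1}\le\omega\le\mu L^{-5}$ and $\kappa^{-1}\le b\le1$. The choice of $m$ gives

$$\frac1{2L\sqrt{\kappa b}}<\frac{a_m}{\omega}\le\frac1{L\sqrt{\kappa b}}.$$

Therefore $m\le2+\log_2(L\sqrt\kappa)\le L$, $m=O(\log\kappa)$, and

$$rn_1\ge L^{16}\sqrt{N/\kappa}. \tag{5}$$

In particular, $r\ge\kappa^{-2}$ and $r/2\ge L^{-93/\bar q}/\sqrt{\kappa N}$. We show that the rate is at least $r/2$.

### A. The Averaged Loop

For $s=z-1$ and $\lambda\in[1/\kappa,1]$, define

$$\Lambda=\frac{\mu\lambda}{s+\eta+\mu\lambda},\qquad F=\frac{ms}{\omega^2}\Big(\sum_j\frac1{s+a_j}\Big)^{-1},\qquad \Theta=\frac\Lambda{F+\Lambda}.$$

**Lemma 1.** *We have $\Theta=1$ at $z=1$, and $|\Theta|\le CL/(1+|s|^2/\omega^2)$ for $|z|\ge\rho$.*

*Proof.* Let $\bar\lambda=\lambda/(b+\lambda)$, so that $1/(2\kappa b)\le\bar\lambda\le1$. For $|z|\ge\rho$,

$$|\Lambda|\le\frac{\mu\lambda}{\eta+\mu\lambda-r}\le\min(1,2\bar\lambda).$$

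For $|s|\le4\omega$, we have $\Lambda=\bar\lambda(1+O(L^{-2}))$. Since $F$ vanishes at $s=0$, it suffices to prove

$$|F+\Lambda|\ge(c/L)(\bar\lambda+|s|^2/\omega^2). \tag{6}$$

Suppose first that $|s|\le a_m/2$. Then $\operatorname{Re}(s+a_j)^{-1}\ge2/(3a_j)$, so $|F|\le ma_m^2/\omega^2\le2\bar\lambda/L$. Also $|s|^2/\omega^2\le\bar\lambda$. This gives (6).

Otherwise write $F=s^2/(\omega^2\beta)$, where $\beta=m^{-1}\sum_js/(s+a_j)$. If $|s|\ge4\omega$, then $0<|\beta|\le4/3$. Hence $|F|\ge3|s|^2/(4\omega^2)\ge12$, and (6) follows.

It remains to consider $a_m/2\le|s|\le4\omega$. The condition $|z|\ge\rho$ gives $\operatorname{Re}s\ge-r-|s|^2/2$. By symmetry we may assume that $\vartheta=\arg s$ lies in $[0,\pi/2+5L^{-2}]$.

Each term $s/(s+a_j)$ has modulus at most 2 and argument in $[0,\vartheta]$. For some $j$ we have $1/4\le a_j/|s|\le2$, and that term has imaginary part at least $(\sin\vartheta)/7$. Thus

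$$0<|\beta|\le2,\qquad \frac{\sin\vartheta}{14m}\le\arg\beta\le\vartheta .$$

It follows that $|F|\ge|s|^2/(2\omega^2)$ and $0\le\arg F=2\vartheta-\arg\beta\le\pi-c/L$. Since $\arg\Lambda=O(L^{-2})$, we obtain $|F+\Lambda|\ge(c/L)(|F|+|\Lambda|)$. This proves (6). ∎

### B. Decay on Good Stretches of Input

Let $\Xi_k=\xi_k\xi_k^T-I$. Partition time into *long blocks* of length $n_1$, and partition these into *short blocks* of length $n_0$.

A short block is *good* if the average of $\Xi_k$ over it has operator norm at most $L^{-5}$. A long block is *good* if $|\xi_k|^2\le L^3$ throughout it and at most a fraction $\delta$ of its short blocks are bad.

Let $M=bR(bI+R)^{-1}$. Its eigenvalue corresponding to $\lambda$ lies between $\min(b,\lambda)/2$ and $\min(b,\lambda)$. Define

$$S_k^2=|M^{1/2}Z_k|^2+\eta^{-2}|M^{1/2}\Delta Z_k|^2,\qquad \mathcal E_k^2=e_k^2+b|Y_k|^2+S_k^2 .$$

**Lemma 2.** *Consider a time interval that meets only good long blocks, and relabel it $[0,n)$. Write $\|x\|_\rho^2=\sum_{0\le k<n}\rho^{-2k}|x_k|^2$. In the absence of noise, and for any state at time 0,*

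$$\|\mathcal E\|_\rho\le C\mu^{-1/2}|R^{-1/2}Y_0|+\kappa^C\big(|Z_0|+\max_j|V_0^j|\big). \tag{7}$$

*Proof.* *Step 1: energy of the inner filter.* Let $\Pi$ project onto the eigenspaces of $R$ with eigenvalue greater than $b$. Put

$$O_k=Y_k+\Pi Z_k,\quad c_k=X_k^T(I-\Pi)Z_k,\quad o_k=\Pi(Z_k+\Delta Z_k/\eta).$$

Then $c_k^2\le2L^3S_k^2$, $b|o_k|^2\le4S_k^2$, and $X_k^TO_k=e_k-c_k$. Moreover,

$$O_{k+1}=(1-\eta)\Big(O_k-\frac{\mu}{1-\eta}X_ke_k\Big)+\eta o_k .$$

Use convexity, together with $\mu|X_k|^2/(1-\eta)\le1/2$ and $2e_kc_k\le e_k^2/2+2c_k^2$. This gives

$$|O_{k+1}|^2\le(1-\eta)|O_k|^2-\mu e_k^2+8\mu L^3S_k^2 .$$

Multiply by $\rho^{-2k}$ and sum. Since $1-\eta\le\rho^2-\eta/2$ and $b|Y_k|^2\le2b|O_k|^2+4S_k^2$, we obtain

$$\|\mathcal E\|_\rho\le CL^{3/2}\|S\|_\rho+C\mu^{-1/2}(|Y_0|+|Z_0|). \tag{8}$$

*Step 2: averaging.* Put $v_k=R^{1/2}W_k$, $f_k=\Xi_kv_k$, and $\Gamma=M^{1/2}R^{-1/2}$. Then $\|\Gamma\|\le1$. We have $\Gamma f_k=\Gamma\xi_ke_k-M^{1/2}W_k$ and $\Delta W_k=-\eta Y_k-\mu X_ke_k+\Delta Z_k$. Using $R\le2M/b$, we get

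$$|\Gamma f_k|\le2L^{3/2}\mathcal E_k,\qquad |\Delta v_k|\le\mu L^2\mathcal E_k . \tag{9}$$

We claim that, for every two-sided sequence $x$ with $\|x\|_{\ell^2}\le1$ and $\|\Delta x\|_{\ell^2}\le\omega$,

$$\Big|\sum_{0\le k<n}\rho^{-k}x_k^T\Gamma f_k\Big|\le L^{-4}\|\mathcal E\|_\rho . \tag{10}$$

Write $\|\cdot\|_A$ for the unweighted $\ell^2$ norm on a set $A$. Call $k\in[0,n)$ *exceptional* unless it lies in a good short block contained in $[0,n)$. A long block $A$ contains at most $3\delta n_1$ exceptional times, and

$$\max_A|x_k|^2\le2\|x\|_A^2/n_1+2n_1\|\Delta x\|_A^2 .$$

Hence the sum of $|x_k|^2$ over exceptional times is at most $12\delta$. By (9), these times contribute at most $CL^{-9/2}\|\mathcal E\|_\rho$ to (10).

Now let $Q\subset[0,n)$ be a good short block with first element $j$. Put $y_k=\rho^{-k}\Gamma x_k$, $y'_k=y_k-y_j$, and $v'_k=v_k-v_j$. By (9), $\|v'\|_Q\le L^{-8}\|\mathcal E\|_Q$. Because $Q$ is good,

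$$n_0|v_j|^2\le2\sum_Q(\xi_k^Tv_j)^2=2\sum_Q(e_k-\xi_k^Tv'_k)^2\le4\|\mathcal E\|_Q^2 .$$

Expand $y_k^T\Xi_kv_k=y_k'^T\Xi_kv_k+y_j^T\Xi_kv'_k+y_j^T\Xi_kv_j$. Bound the first two terms using $\|\Xi_k\|\le L^3$, and the sum of the third using goodness. The result is

$$\Big|\sum_Qy_k^T\Xi_kv_k\Big|\le3\big(L^3\|y'\|_Q+L^{-5}\sqrt{n_0}\,|y_j|\big)\|\mathcal E\|_Q .$$

Since $rn_0\le1$,

$$\rho^j\|y'\|_Q\le Cn_0(\|\Delta x\|_Q+r\|x\|_Q),\qquad \rho^j\sqrt{n_0}\,|y_j|\le\|x\|_Q+n_0\|\Delta x\|_Q .$$

By Cauchy–Schwarz, the good short blocks contribute at most $C(L^3n_0\omega+L^{-5})\|\mathcal E\|_\rho$ in total. This proves (10).

*Step 3: closing the loop.* Substitute $X_ke_k=RW_k+R^{1/2}f_k$ in (3), and replace $f_k$ by zero for $k\ge n$. The states up to time $n$ are unchanged. Take unilateral $z$-transforms, denoted by hats, and evaluate $\Theta$ at the matrix $R$. Solving for $\hat Z$ gives

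$$M^{1/2}\hat Z=\Theta\Gamma\big(z\mu^{-1}R^{-1/2}Y_0-\hat f\big)+M^{1/2}(I-\Theta)\frac zs\Big(Z_0+\frac{\omega^2}m\sum_j\frac{V^j_0}{s+a_j}\Big).$$

By Lemma 1, there is no pole in $|z|\ge\rho$. The transform of $\Delta Z$ is $s\hat Z-zZ_0$. We can therefore estimate $\|S\|_\rho$ by Parseval's identity on $z=\rho e^{i\theta}$.

On this circle, $|s|\ge r$ and $|s+a_j|\ge r$. So the terms in $Z_0$ and $V_0^j$ contribute at most $\kappa^C(|Z_0|+\max_j|V_0^j|)$.

The filters $\Theta$ and $s\Theta/\eta$ both have norm at most $CL/(1+|s|/\omega)$ on the circle. Their $L^2$ norms are thus at most $CL\sqrt\omega$, which controls the term in $Y_0$.

Finally, $|e^{i\theta}-1|\le|s|+\omega$. Hence the adjoint of either filter maps a unit sequence to a sequence $x$ with $\|x\|_{\ell^2}\le CL$ and $\|\Delta x\|_{\ell^2}\le CL\omega$. By duality, (10) controls the term in $\hat f$. Altogether,

$$\|S\|_\rho\le CL^{-3}\|\mathcal E\|_\rho+CL\sqrt\omega\,\mu^{-1}|R^{-1/2}Y_0|+\kappa^C\big(|Z_0|+\max_j|V_0^j|\big).$$

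Insert this in (8), absorb the term $CL^{-3/2}\|\mathcal E\|_\rho$, and use $\omega\le\mu L^{-5}$. This proves (7). ∎

### C. The Probability of a Bad Block

We use two standard covariance inequalities [19, Appendix III]. If $a$ is a function of the past and $a'$ is a function of the future at distance $n$, then

$$|\operatorname{Cov}(a,a')|\le4\operatorname{mix}(n)\|a\|_\infty\|a'\|_\infty,\qquad |\operatorname{Cov}(a,a')|\le8\operatorname{mix}(n)^{1/2}\|a\|_4\|a'\|_4 .$$

**Lemma 3.** *A long block is bad with probability at most $CL^{12}\sqrt{N/\kappa}$.*

*Proof.* By H2, $d\le2L$, and every entry of $\Xi_k$ has $L^4$ norm at most $CL$. By the second covariance inequality, the average of $\Xi_k$ over a short block has mean squared Frobenius norm at most $CL^{9/2}n_0^{-\bar q/2}$. By Chebyshev's inequality, a short block is bad with probability at most $\delta/2$.

Divide a long block into $2L^{52}$ pieces of length $n_0N$. Let $x_i$ be the fraction of bad short blocks in piece $i$. Let $\mathcal F_i$ be generated by the input up to the end of that piece, and put $\bar x_i=E[x_i\mid\mathcal F_{i-2}]$.

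The first covariance inequality gives $E|\bar x_i-Ex_i|\le4\psi(N)$. So the average of $\bar x_i-Ex_i$ exceeds $\delta/4$ with probability at most $16\psi(N)/\delta$.

Along each parity of $i$, the variables $x_i-\bar x_i$ are martingale differences bounded by 1. By Azuma's inequality, their overall average exceeds $\delta/4$ with probability at most $2\exp(-L^{28}/32)$.

Finally, some $|\xi_k|^2$ in the block exceeds $L^3$ with probability at most $3n_1e^{-L^2}$. Add the three bounds, and use (2) and $L\ge\log\kappa$. ∎

Under the hypothesis of Remark 1, take $N=1$. Then $|\bar x_i-Ex_i|\le Kn_0^{-q}<\delta/4$ w.p. 1, so the term $16\psi(N)/\delta$ is absent. This is the only place in the proof where (2) is used.

### D. Rate and Misadjustment

Let $\mathcal N_k=\max(|W_k|,|Z_k|,\omega\max_j|V_k^j|)$. In the absence of noise,

$$W_{k+1}=\big((1-\eta)I-\mu X_kX_k^T\big)W_k+\eta Z_k+\Delta Z_k .$$

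Together with (3), this gives, for every input,

$$\mathcal N_{k+1}\le\big(1+2\omega+|\xi_k|^2\mathbf 1\{|\xi_k|^2>L^3\}\big)\mathcal N_k. \tag{11}$$

On a good stretch $[0,n)$, Lemma 2 bounds $|Y_k|$ and $|Z_k|$ by $\kappa^C\rho^k\mathcal N_0$ for $k<n$. Since $1-a_j\le\rho^2$, a bound of the same form follows for $V_k^j$. Using (11) for the last step, we get $\mathcal N_n\le\kappa^{C_0}e^{-rn}\mathcal N_0$, with $C_0$ absolute.

Let $C_1=2C_0+6$. For a long block $A$, define

$$\chi_A=C_1\log\kappa\cdot\mathbf 1\{A\text{ bad}\}+\sum_{k\in A}|\xi_k|^2\mathbf 1\{|\xi_k|^2>L^3\}.$$

Split any interval $[t,k)$ into maximal good stretches and parts of bad blocks. Applying (11) on the latter gives

$$\mathcal N_k\le\kappa^{C_0}\exp\Big(-r(k-t)+\sum_{A\cap[t,k)\ne\emptyset}\chi_A\Big)\mathcal N_t . \tag{12}$$

By Lemma 3, H2, and (5),

$$E\chi_A\le CL^{13}\sqrt{N/\kappa}\le rn_1/L .$$

The sequence of long blocks is stationary and mixing, hence ergodic. The ergodic theorem and (12) show that the rate is at least $r/2$.

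We turn to the misadjustment. The coefficient $J(k,t)$ is the noise-free error $e_k$ obtained from the state $Y_{t+1}=\mu X_t$, $Z_{t+1}=V^j_{t+1}=0$. Let

$$a(k,t)=E\big[J(k,t)^2\,\mathbf 1\{[t,k]\text{ meets only good long blocks}\}\big].$$

Lemma 2 gives $\sum_{k>t}a(k,t)\le C\mu d$. Also $a(k+n_1,t+n_1)=a(k,t)$. Averaging over a period, we find a $k$ with $\sum_{t<k}a(k,t)\le C\mu d$. Fix this $k$.

Let $\Omega$ be the event that, for every $j\ge1$, the $j$ long blocks ending with the one containing $k$ have $\sum\chi_A\le jrn_1/2$. By the maximal ergodic inequality, $P(\Omega^c)\le2/L$. On $\Omega$, the blocks meeting $[t,k]$ have $\sum\chi_A\le r(k-t)/2+1$.

Consequently, on $\Omega$, none of these blocks is bad if $k-t\le C_1r^{-1}\log\kappa$. For larger lags, (12) gives

$$J(k,t)^2\le C\kappa^{2C_0}e^{-r(k-t)}|\xi_k|^2|\xi_t|^2,$$

and these bounds have total expectation at most $1/\kappa$. Thus $E[\mathcal M_k\mathbf 1_\Omega]\le C\mu d+1/\kappa\le L^{-2}$. Markov's inequality and the stationarity of $\mathcal M_k$ complete the proof. ∎

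## Appendix B: Proof of Theorem 2

Take $W^*=0$ and $U_k=0$. The notation of Appendix A is not retained. Put $G_t=h_0+\dots+h_{t-1}$, so that

$$W_t=W_0-\sum_{s<t}G_{t-s}X_se_s .$$

For $a\in[0,1]$ and real $\theta$, define the power series

$$G(\zeta)=\sum_{t\ge1}G_t\zeta^t,\qquad G^\theta(\zeta)=\sum_{t\ge1}G_t\cos(\theta t)\zeta^t,\qquad T^{a,\theta}=\frac{aG^\theta}{1+aG^\theta}.$$

Write $T^a=T^{a,0}$, and use subscripts for coefficients. Since $h$ is bounded, $G$ is analytic in the unit disk.

### A. Inputs with Random Phases

Identify $\mathbb R^d$ with $\mathbb C\times\mathbb C^2\times\mathbb R^{d-6}$, with inner product $\operatorname{Re}(x^*w)$. Consider the inputs

$$X_k=\big(u^{(1)}_kv^{(1)}_k,\ u^{(2)}_kv^{(2)}_k,\ \varepsilon_k\big). \tag{13}$$

The $u_k^{(i)}$ are uniform on the unit circle, and the entries of $\varepsilon_k$ are uniform signs. All of these are independent. We take $v^{(1)}_k=\sqrt{2\lambda}$ with $\lambda\in[1/\kappa,1]$. The vectors $v^{(2)}_k\in\mathbb R^2$ satisfy $|v_k^{(2)}|^2\le2$ and are determined by an independent *environment*.

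For a *quiet input*, $v^{(2)}_k=\sqrt2(\cos\phi_k,\sin\phi_k)$ with i.i.d. uniform angles $\phi_k$. A quiet input is i.i.d., with $R=\operatorname{diag}(\lambda I_2,\frac12I_4,I_{d-6})$ and $|\xi_k|^2=d$.

Start from $W_0=(1,0,0)$, and let $\ell(t)=E[\log|e_t|\mid\text{environment}]$. For $i=1,2$, define the strictly lower triangular arrays

$$A_i(t,s)=\tfrac12G_{t-s}\,v_t^{(i)}\cdot v_s^{(i)},\qquad \Psi_i=(I+A_i)^{-1}A_i .$$

Note that $\Psi_1(t,s)=T^\lambda_{t-s}$ in every environment. Also, $\Psi_2(t,s)$ depends only on the environment in $[s,t]$.

The next lemma allows an error to be followed through either component in turn, at a constant loss per stage.

**Lemma 4.** *For $0\le s<t$ and $i=1,2$,*

$$\ell(t)\ge\ell(s)+\log\big(|\Psi_i(t,s)|/4\big). \tag{14}$$

*Moreover, for $t\ge0$, $\ell(t)\ge\log\big(\sqrt{\lambda/2}\,|1-\sum_{j\le t}T^\lambda_j|\big)$.*

*Proof.* If $u$ is uniform on the circle, Jensen's formula gives

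$$E\log|a_0+a_1u+a_2u^2|\ge\log\max(|a_0|,|a_1|/2,|a_2|). \tag{15}$$

Condition on the environment, fix $i$, and drop the index $i$. Let $w_k$ be the corresponding component of $W_k$, and put $y_k=v_k^Tw_k\in\mathbb C$. Then $e_k=\operatorname{Re}(\bar u_ky_k)+b_k$, where neither $y_k$ nor $b_k$ depends on $u_k$. Hence

$$u_ke_k=\tfrac12y_k+z_k,\qquad z_k=b_ku_k+\tfrac12\bar y_ku_k^2 .$$

By (15), $\ell(t)\ge E\log|y_t|-\log2$.

The recursion reads $y=y^0-Ay-2Az$, with $y^0_t=v_t^Tw_0$. Let $\tilde y=(I+A)^{-1}y^0$, and define

$$\pi_j=\tilde y_t-2\sum_{k=0}^j\Psi(t,k)z_k,\qquad -1\le j<t .$$

Then $\pi_{t-1}=y_t$. Given the past and the other variables at time $j$, $\pi_j$ is a quadratic polynomial in $u_j$ with constant term $\pi_{j-1}$. By (15), $E\log|\pi_j|$ is nondecreasing in $j$. Starting from $j=-1$ with $i=1$ gives the last assertion.

At $j=s$, use the other two coefficients in (15). This gives

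$$E\log|\pi_s|\ge E\log\big(|\Psi(t,s)|\max(|b_s|,|y_s|)\big)\ge\ell(s)+\log(|\Psi(t,s)|/2),$$

and (14) follows. All the variables are bounded, so these expectations exist in $[-\infty,\infty)$. ∎

Since $h$ and the input are bounded, $t^{-1}\log|e_t|$ is bounded above by a deterministic constant. Fatou's lemma therefore gives

$$\limsup_t\ell(t)/t\le E\big[\limsup_tt^{-1}\log|e_t|\ \big|\ \text{environment}\big].$$

Suppose that every quiet input has rate at least $r>0$. Then $\limsup\ell(t)/t\le-r$ for these inputs. Iterating (14) with $i=1$ and a fixed lag gives the first statement below. The last assertion of Lemma 4 gives the second:

$$|T_t^\lambda|\le4e^{-rt}\quad(t\ge1),\qquad \sum_{t\ge1}T^\lambda_t=1,\qquad\text{for all }\lambda\in[1/\kappa,1]. \tag{16}$$

For LMS, $T^\lambda_t=\mu\lambda(1-\mu\lambda)^{t-1}$. So (16) forces $|1-\mu\lambda|\le e^{-r}$ at both ends of the interval. Hence $e^{-r}\ge(\kappa-1)/(\kappa+1)$, and $r\le2/(\kappa-1)$, as stated in Theorem 3.

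### B. Without Bursts, the Response Is Long

From now on, assume (16) with $r\ge1/\kappa$. Define the *burst time*

$$n=\min\{t\ge1:\ |T_t^{a,\theta}|>\kappa^{10}\text{ for some }a\in[0,1],\ \theta\in\mathbb R\},$$

with $n=\infty$ if the set is empty. Since $|G_1|=|T^1_1|\le4$, we have $n\ge2$.

Let $\lambda_0=2/(\kappa+1)$ and $T=T^{\lambda_0}$. Call a lag $t$ *active* if $|T_t|\ge\kappa^{-2}$. By (16), every active lag is at most $3r^{-1}\log\kappa$.

**Lemma 5.** *Let $\nu$ be a power of two with $1\le\nu<n$ and $\nu\le\kappa$. Then at least $c\sqrt{\kappa/(\nu\log\kappa)}$ of the windows $((j-1)\nu,(j+1)\nu)$, $j\ge0$, contain an active lag.*

*Proof.* *Step 1: a bound on $G$.* A star denotes truncation at degree $\nu$. For $t\le\nu$, the map $a\mapsto T^a_t$ is a polynomial of degree at most $t$. It is bounded by $\kappa^{10}$ on $[0,1]$, and its derivative at zero is $G_t$. Markov's polynomial inequality gives $|G_t|\le2t^2\kappa^{10}$.

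Consider the series

$$\epsilon_1=(1-T^1)(1+G^*)-1,\qquad \epsilon_2=(1-T^{1,\theta,*})(1+G^{\theta,*})-1 .$$

Neither has terms of degree at most $\nu$. By (16) and the bounds above, the absolute values of their coefficients sum to at most $\kappa^C$. Put $\gamma=C'\nu^{-1}\log\kappa$, with $C'$ a large absolute constant. On $|\zeta|\le e^{-\gamma}$, both series are at most $\kappa^{C-C'}$ in modulus.

For real $x\in[0,e^{-\gamma}]$, the bound on $\epsilon_2$ shows that

$$1+\operatorname{Re}G^*(xe^{i\theta})=1+G^{\theta,*}(x)\ne0 .$$

This quantity equals 1 at $x=0$, so it is positive. The identity $1+G=(1+G^*)/(1+\epsilon_1)$ gives $|G-G^*|\le1$ on the same disk. Hence $\operatorname{Re}G>-2$ on $|\zeta|\le e^{-\gamma}$. Since $G(0)=0$, Harnack's inequality gives

$$G(e^{-2\gamma})\le2\coth(\gamma/2)-2\le4/\gamma. \tag{17}$$

*Step 2: a positive measure.* By (16), $1-T^\lambda=1/(1+\lambda G)$ is analytic in the unit disk for every $\lambda\in[1/\kappa,1]$. So $G$ omits the interval $[-\kappa,-1]$ there. The functions

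$$Q=\sqrt{\frac{G+1}{G+\kappa}},\qquad \Phi=\frac1{Q-i}=\frac{Q+i}{1+Q^2}$$

are therefore analytic with positive real part, where the square root is the principal one. The function $Q$ has real coefficients, and

$$\frac1{1+Q^2}=\frac12+\frac{\kappa-1}{2(\kappa+1)}(1-T).$$

Thus

$$T_t=-\frac{2(\kappa+1)}{\kappa-1}\operatorname{Im}\Phi_t,\qquad t\ge1. \tag{18}$$

By Herglotz's theorem, $\operatorname{Re}\Phi$ is the Poisson integral of a positive measure $\mathsf m$, and $\Phi_t=2\int e^{-it\theta}d\mathsf m(\theta)$ for $t\ge1$.

On the real axis, $\operatorname{Re}\Phi\le Q$. By (17), $Q(e^{-2\gamma})\le C(\kappa\min(1,\gamma))^{-1/2}$. Harnack's inequality between $e^{-2\gamma}$ and $e^{-1/\nu}$ now gives

$$\operatorname{Re}\Phi(e^{-1/\nu})\le C\nu\min(1,\gamma)\,Q(e^{-2\gamma})\le C\sqrt{\nu\log\kappa/\kappa}. \tag{19}$$

*Step 3: counting windows.* Let $\varphi_{j,\nu}(t)=(1-|t-j\nu|/\nu)_+$. The Fejér kernel $\sum_{|t|<\nu}(1-|t|/\nu)e^{it\theta}$ is nonnegative and at most $C\nu/(1+\nu^2\theta^2)$ for $|\theta|\le\pi$. So it is at most $C$ times the Poisson kernel at $e^{-1/\nu}$. By (18) and (19), for $j\ge1$,

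$$\Big|\sum_{t\ge1}\varphi_{j,\nu}(t)T_t\Big|\le C\sqrt{\nu\log\kappa/\kappa}. \tag{20}$$

The argument applies equally to every smaller power of two. For integers $t\ge1$,

$$\varphi_{0,\nu}=\tfrac12(\varphi_{1,\nu/2}+\varphi_{1,\nu/4}+\dots+\varphi_{1,1}),$$

where the sum is empty if $\nu=1$. Summing a geometric series extends (20) to $j=0$.

The functions $\varphi_{j,\nu}$, $j\ge0$, sum to 1, and $\sum_tT_t=1$. The inactive lags have total mass at most

$$\sum_t\min(\kappa^{-2},4e^{-t/\kappa})\le C\log\kappa/\kappa\le1/2 .$$

So the windows containing an active lag contribute at least $1/2$. The lemma follows from (20). ∎

### C. Completion of the Proof

Let $r=C_3\log^2\kappa/\sqrt{\kappa N}$ and $\nu_*=N/(C_2\log\kappa)$. We choose the absolute constants $C_2$, $C_3$, and $\kappa_0$ large, in that order. If some quiet input has rate less than $r$, alternative (a) holds. Otherwise (16) holds, and $r\ge1/\kappa$.

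*The burst time is short.* Suppose that $n>\nu_*$. Let $\nu$ be the largest power of two not exceeding $\max(1,\nu_*)$. Then $\nu_*/2<\nu<n$. Lemma 5 and the bound on active lags give

$$c\sqrt{\frac{\kappa}{\nu\log\kappa}}\le\frac{3\log\kappa}{r\nu}+2 .$$

The left side is at least 4. It follows that $r\le C\sqrt{C_2}\log^2\kappa/\sqrt{\kappa N}$, which contradicts the choice of $C_3$. Therefore $n\le\nu_*$. Fix $a$ and $\theta$ with $|T_n^{a,\theta}|>\kappa^{10}$.

*There are many active lags.* Put $p=\frac15\sqrt{N/\kappa}$. Apply Lemma 5 with the largest power of two $\nu<n$. At least $c\sqrt{C_2}/p$ windows contain an active lag. Since $n\le2\nu$, any interval of length $4n$ meets a bounded number of windows. For large $C_2$, we can therefore choose a set $\mathcal A$ of at least $3/p$ active lags, each at least $2n$, and at mutual distance at least $2n$. Let $t^*=\max\mathcal A$.

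*The input.* Use (13) with $\lambda=\lambda_0$. Make each time a *trigger* with probability $p/(2n)$, independently of all other variables. If the latest trigger $j\le k$ satisfies $k-j<2n$, set

$$v_k^{(2)}=\sqrt{2a}\,\big(\cos(\phi_j+\theta(k-j)),\ \sin(\phi_j+\theta(k-j))\big).$$

Otherwise use the quiet value $\sqrt2(\cos\phi_k,\sin\phi_k)$. The environment consists of the triggers and the angles.

This input is stationary with mean zero. A given time lies in a burst with probability at most $p\le1/5$. Hence

$$R=\operatorname{diag}(\lambda_0I_2,\tfrac12\bar aI_4,I_{d-6}),\qquad 4/5\le\bar a\le1 .$$

Thus H1 holds, and $|\xi_k|^2\le2+5+(d-6)=d+1$.

The vector $X_k$ is a function of independent variables attached to the times in $(k-2n,k]$. So $\operatorname{mix}(j)=0$ for $j\ge2n$, and $2n\le N$. If the triggers at times $\le0$ are erased, then $(X_k)_{k\ge1}$ becomes independent of the past. This changes $(X_k)_{k\ge1}$ with probability at most $p$. Hence $\operatorname{mix}(j)\le p$ for every $j\ge1$, as required in (b).

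*Divergence.* We have two uses of (14). An active lag can be traversed in the first component, in any environment, and this lowers $\ell$ by at most $2\log\kappa+\log4$. If $[k,k+n]$ lies within one burst, then $\frac12v_t^{(2)}\cdot v_s^{(2)}=a\cos(\theta(t-s))$ on that interval. So $\Psi_2(k+n,k)=T_n^{a,\theta}$, and traversing the interval raises $\ell$ by at least $10\log\kappa-\log4$.

Define times $s_0=0,s_1,\dots$ from the triggers as follows. Stage $i$ *succeeds* if, for some $t\in\mathcal A$, there is a trigger in $(s_i+t-n,s_i+t]$ and none in $(s_i+t,s_i+t+n]$. In that case $[s_i+t,s_i+t+n]$ lies within one burst.

- On success, take the least such $t$, and traverse the lags $t$, $n$, $t^*$ in turn. Set $s_{i+1}=s_i+t+n+t^*$.
- On failure, traverse $t^*$ twice. Set $s_{i+1}=s_i+2t^*$.

In both cases,

$$\ell(s_{i+1})\ge\ell(s_i)+10\log\kappa\cdot\mathbf 1\{\text{success}\}-4\log\kappa-3\log4. \tag{21}$$

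Stage $i$ examines only the triggers in $(s_i,s_i+t^*+n]$, which is contained in $(s_i,s_{i+1}]$. The stages are therefore i.i.d.

Within a stage, the events for different $t\in\mathcal A$ concern disjoint intervals. Each has probability

$$\Big(1-\big(1-\tfrac p{2n}\big)^n\Big)\big(1-\tfrac p{2n}\big)^n\ge p/3 .$$

Since $|\mathcal A|\ge3/p$, a stage succeeds with probability at least $1-e^{-1}>1/2$. The mean increment on the right of (21) is thus at least $\log\kappa-3\log4>0$.

We have $\ell(0)>-\infty$ and $s_i\le3it^*$. By the strong law of large numbers, $\limsup_t\ell(t)/t>0$ for almost every environment. By Fatou's lemma, as above, $\limsup_tt^{-1}\log|e_t|>0$ with positive probability. Since the input is bounded, the same holds for $|W_t|$. This is alternative (b). ∎
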